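\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Local Approximation of the\\Total Variation Proximal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of total variation (TV) couples all $n$ pixels of a signal, and it is often replaced by a single Haar shrinkage. Chandler, Shoushtari, Wohlberg, and Kamilov proved that this substitute is itself a proximal operator, with backward error $O(\tau\sqrt n)$ and subdifferential error $O(\tau n)$ at scale $\tau$. We determine the asymptotically exact constants in both bounds. We then construct a family of proximal operators that read only the pixels within distance $r$, and for which both errors per pixel tend to zero as $r$ grows. One member has backward error $O(\tau\sqrt{n/r})$, and another has subdifferential error $O(\tau n/r^2)$. For anisotropic TV they have a closed form. In fixed dimension both rates are optimal: the first among continuous, monotone, mean-preserving local maps, and the second among all local maps.
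\end{abstract}

\section{Introduction}

A standard way to recover a signal $x\in\R^n$ from noisy linear measurements $y\approx Ax$ is to minimize
\begin{equation}\label{eq:f}
f(x)=g(x)+\lambda h(x),
\end{equation}
where $g$ measures the misfit to the data and $h$ is a regularizer with weight $\lambda>0$. We take $h$ to be total variation (TV)~\cite{ROF}. Signals live on the periodic grid $\Z_N^d$, with $N\ge4$ even and $n=N^d$. The edge $(i,j)$ joins pixel $i$ to pixel $i+e_j$, and
\begin{equation}\label{eq:tv}
h(x)=\sum_{G}\big\|[Dx]_G\big\|,\qquad [Dx]_{i,j}=x_{i+e_j}-x_i .
\end{equation}
All unmarked norms are Euclidean. For \emph{anisotropic} TV each group $G$ is one edge. For \emph{isotropic} TV the groups are the sets $\{(i,1),\dots,(i,d)\}$. We write $\nu$ for the number of groups, so $\nu=nd$ in the first case and $\nu=n$ in the second.

Algorithms such as the accelerated proximal gradient method (APGM)~\cite{FISTA} access $h$ through
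\[
\prox_{\tau h}(z)=\argmin_x\Big\{\tfrac12\|x-z\|^2+\tau h(x)\Big\},
\]
which is an optimization problem over the whole grid. Kamilov~\cite{K17,K16} proposed to replace it by an explicit Haar shrinkage $\Sc_\tau$. The quality of a replacement $T$ is commonly measured by two conditions~\cite{Rock,SV}, which we require for every $z\in\R^n$:
\begin{align}
&T(z)=\prox_{\tau h}(z+\delta)\quad\text{for some $\delta$ with }\|\delta\|\le\tau\epsilon_1, \tag{A}\label{A}\\
&z-T(z)\in\tau\,\partial_{\tau\epsilon_2}h(T(z)). \tag{B}\label{B}
\end{align}
Here $\partial_\epsilon h(x)$ is the set of $s$ with $h(x')\ge h(x)+\ip{s}{x'-x}-\epsilon$ for all $x'$. We call $\tau\epsilon_1$ the \emph{backward error} and $\tau\epsilon_2$ the \emph{subdifferential error}. Chandler et al.~\cite{CSWK} showed that $\Sc_\tau$ is the proximal operator of a convex function. Their main result, Proposition~3 of~\cite{CSWK}, is that $\Sc_\tau$ satisfies \eqref{A} and \eqref{B}, and their proof gives
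\begin{equation}\label{eq:old}
\epsilon_1=4d\sqrt n,\qquad \epsilon_2=4d^2n .
\end{equation}

The exact operator moves $z$ by at most $2\tau\sqrt{d\nu}$. Hence \eqref{eq:old} allows an error as large as the step being approximated, however small $\tau$ is. A small relative error requires $\epsilon_1\ll\sqrt n$ and $\epsilon_2\ll n$. We determine how small each constant can be for a replacement that, like $\Sc_\tau$, is both local and a proximal operator. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item For $\Sc_\tau$ itself we replace \eqref{eq:old} by $\epsilon_1=4\sqrt{d\nu}$ and $\epsilon_2=d\nu$, and show that both values are asymptotically exact.
\item We construct proximal operators of range $r$ for which $\epsilon_1/\sqrt n$ and $\epsilon_2/n$ both tend to zero as $r$ grows, uniformly in $z$, $\tau$, and $n$. According to the choice of an overlap parameter, they attain $\epsilon_1=O(\sqrt{n/r})$ or $\epsilon_2=O(n/r^2)$.
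\item We prove matching lower bounds. We also show that the exponent $1/2$ in the backward error is a price of stability: in one dimension, a local map that is not required to be continuous and monotone can achieve $\epsilon_1=O(\sqrt n/r)$.
\end{enumerate}
Throughout, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $d$.

\section{Related Work}

The operator $\Sc_\tau$ comes from the proximal average, whose use for approximation was analyzed by Yu~\cite{Yu}. That a proximal operator conjugated by a Parseval frame is again a proximal operator is known~\cite{PPNN,Comb}, as is the function it belongs to~\cite{Comb,CC}. We use this fact and claim no novelty for it. For a $\beta$-Lipschitz penalty, that function is within $\tau\beta^2/2$ of the original one~\cite{Yu,CC}. Applied to $\Sc_\tau$, this already gives $\epsilon_2=2d\nu$, twice the exact value. Such estimates remain of order $n$ for the operators studied here, because they depend only on a Lipschitz constant.

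Another approach is to truncate an iterative solver. After $k$ accelerated dual steps the output is within $O(\tau\sqrt n/k)$ of the exact proximal point~\cite{BT14}. This guarantee does not make the truncated map a proximal operator. It also does not control \eqref{A}, since $\partial h$ is discontinuous. Warm starts can remove the bias of truncation~\cite{Kow}, but the inner solver is then no longer a fixed function of $z$.

Solving TV problems on small patches is an established idea. The closest precedent for our construction is the filter of Louchet and Moisan~\cite{LM}, which solves a weighted TV problem in each sliding window and keeps the central pixel. Small blocks~\cite{CP} and overlapping subdomains with partitions of unity~\cite{CTWY} are also used inside iterative solvers. Anisotropic problems can be solved exactly by minimum cuts~\cite{Hoch,CD}, and Chatterjee and Ghoshal~\cite{CG} give min--max formulas for TV denoising on graphs. Formula \eqref{eq:maxmin} below is of that type.

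Our choice of windows is modeled on the IMS localization formula for Schr\"odinger operators~\cite{CFKS}. Two of our lower bounds use the indistinguishability principle of distributed computing~\cite{Lin}. We know of no earlier determination of the optimal constants in \eqref{A} and \eqref{B} for local proximal operators.

\section{Approximating Total Variation}

\subsection{Method}

Let $\Bc=\{q\in\R^{nd}:\|q_G\|\le1\text{ for all }G\}$ and let $\Pi_\Bc$ be the projection onto $\Bc$. Put $[Mx]_{i,j}=x_{i+e_j}+x_i$. The operator analyzed in~\cite{CSWK} is
\begin{equation}\label{eq:S}
\Sc_\tau(z)=W\tr\prox_{\tau\bar h}(Wz)=z-\tau D\tr\Pi_\Bc\Big(\frac{Dz}{4d\tau}\Big),\qquad
W=\frac1{2\sqrt d}\begin{bmatrix}M\\D\end{bmatrix},
\end{equation}
where $W\tr W=I$, $\bar h(u)=2\sqrt d\sum_G\|u^{\rm dif}_G\|$, and $u^{\rm dif}$ is the lower half of $u$.

We now replace the two-pixel Haar elements by larger patches. Let $\{\eta^a\}$ be finitely many nonnegative weight functions on the edges, constant on each group, with $\sum_a\eta^a=1$. Let $\omega^a_i$ be the mean of $\eta^a$ over the $2d$ edges at pixel $i$, so that $\sum_a\omega^a=1$. Patch $a$ is the set $\Omega_a=\{i:\omega^a_i>0\}$. It carries the function $h_a(x)=\sum_G\eta^a_G\|[Dx]_G\|$, which involves only pixels of $\Omega_a$. Define
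\begin{equation}\label{eq:P}
x^a=\argmin_{x\in\R^{\Omega_a}}\Big\{\frac12\sum_{i\in\Omega_a}\omega^a_i(x_i-z_i)^2+\tau h_a(x)\Big\},
\qquad \Pc_\tau(z)=\sum_a\omega^ax^a .
\end{equation}
Products of vectors are entrywise, and $x^a$ is extended by zero. Each patch is treated once, independently of the others. For anisotropic TV with one patch per edge, the difference across each edge is shrunk by $4d\tau$, and $\Pc_\tau=\Sc_\tau$.

Our weights depend on a block length $m$ and an overlap $w$. These are integers with $1\le w\le m$, $m\mid N$, and $N\ge2m$. Set $\vartheta(t)=\frac\pi2\min\{1,(t+1)/w\}$ and define, on $\Z_N$,
\[
\varphi(t)=\begin{cases}\sin\vartheta(t),&0\le t<m,\\ \cos\vartheta(t-m),&m\le t<2m,\\0,&2m\le t<N.\end{cases}
\]
For $a\in\Z_{N/m}^d$, give each of the edges $(i,1),\dots,(i,d)$ the weight
\begin{equation}\label{eq:eta}
\eta^a(i)=\prod_{l=1}^d\varphi(i_l-ma_l)^2 .
\end{equation}
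These weights sum to one because $\sin^2+\cos^2=1$. We write $\Pc^{m,w}_\tau$ for the resulting operator. When $w=1$, the $\eta^a$ are the indicators of disjoint cubes.

\subsection{Theoretical Analysis}

This section states the results, and the Appendix proves them. We begin with the exact accuracy of the Haar operator.

\begin{proposition}\label{p:haar}
The operator $\Sc_\tau$ satisfies \eqref{A} and \eqref{B} with
\[
\epsilon_1=4\sqrt{d\nu},\qquad\epsilon_2=d\nu .
\]
If $4\mid N$, any constants valid for $\Sc_\tau$ obey $\epsilon_1\ge4\sqrt{d\nu(1-3/N)}$ and $\epsilon_2\ge d\nu(1-2/\sqrt N)$.
\end{proposition}

Compared with \eqref{eq:old}, this divides $\epsilon_2$ by $4$ for anisotropic TV. For isotropic TV it divides $\epsilon_2$ by $4d$ and $\epsilon_1$ by $\sqrt d$. The identity map satisfies \eqref{A} with $\epsilon_1=2\sqrt{d\nu}$, so on large grids the worst backward error of $\Sc_\tau$ is about twice that of doing nothing. Further progress therefore requires a different operator.

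\begin{proposition}\label{p:prox}
For any weights $\{\eta^a\}$ there is a finite convex function $\widehat h$ with $\Pc_\tau=\prox_{\tau\widehat h}$. For anisotropic TV, the patch values in \eqref{eq:P} are
\begin{equation}\label{eq:maxmin}
x^a_i=\max_{E:\;i\in E\subseteq\Omega_a}\ \min_{F\subseteq E\setminus\{i\}}\ \frac{\Psi_a(E)-\Psi_a(F)}{\sum_{k\in E\setminus F}\omega^a_k},
\qquad \Psi_a(E)=\sum_{k\in E}\omega^a_kz_k-\tau h_a(\one_E).
\end{equation}
\end{proposition}

The operator $\Pc^{m,w}_\tau$ uses $n/m^d$ patches of at most $(2m)^d$ pixels. In the anisotropic case, minimum cuts evaluate \eqref{eq:maxmin} exactly in time polynomial in the patch size~\cite{Hoch,CD}, so the cost is linear in $n$ for fixed $m$ and $d$. For isotropic TV with $d\ge2$ we have no closed form. Each patch is then a second-order cone program whose size does not depend on $n$.

\begin{definition}
Two pixels are \emph{adjacent} if they enter a common term of the sum \eqref{eq:tv}. Let $K_i$ be the set of pixels within $r$ adjacency steps of $i$. A map $T:\R^n\to\R^n$ is \emph{$r$-local} if $[T(z)]_i$ depends only on the restriction of $z$ to $K_i$, for every $i$.
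\end{definition}

For example, $\Sc_\tau$ is $1$-local. The next proposition is our strengthening of \cite[Proposition~3]{CSWK}. It holds for both forms of TV.

\begin{proposition}\label{p:main}
The operator $\Pc^{m,w}_\tau$ is $d(m+w-1)$-local and satisfies \eqref{A} and \eqref{B} with
\[
\epsilon_1=4d\sqrt{\frac{\nu(w+1)}{m}},\qquad \epsilon_2=\frac{\pi^2d^2n}{mw}.
\]
Moreover, $\|\Pc^{m,w}_\tau(z)-\prox_{\tau h}(z)\|\le\tau\sqrt{\epsilon_2}$ for all $z$, and the function in Proposition~\ref{p:prox} can be chosen so that $h-2\tau\epsilon_2\le\widehat h\le h$.
\end{proposition}

Let $r$ denote the range of the operator. The choice $w=1$ gives $\epsilon_1=O(\sqrt{n/r})$ and $\epsilon_2=O(n/r)$, so both constants in \eqref{eq:old} are reduced at once by arbitrarily large factors. The choice $w=m$ gives $\epsilon_2=O(n/r^2)$ and distance $O(\tau\sqrt n/r)$ to the exact operator.

For the converse, recall that $T$ is \emph{monotone} if $\ip{T(z)-T(z')}{z-z'}\ge0$ for all $z,z'$. It is \emph{mean-preserving} if $\ip{T(z)}{\one}=\ip z\one$ for all $z$. Every proximal operator is continuous and monotone. Every map satisfying \eqref{B}, with any finite constant, is mean-preserving.

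\begin{proposition}\label{p:lower}
Let $r\ge1$ and let $T$ be $r$-local.
\begin{enumerate}[label=(\alph*)]
\item Let $N\ge2r+2$. If $T$ is continuous, monotone, and mean-preserving, and satisfies \eqref{A}, then
\[
\epsilon_1\ge\sqrt{\frac{\nu}{4r+2}} .
\]
\item Let $4r\mid N$. If $T$ satisfies \eqref{B}, then
\[
\epsilon_2\ge\Big(1-2\sqrt{r/N}\Big)\frac{d\nu}{r^2}.
\]
\item Let $4r\mid N$. Then
\[
\sup_z\|T(z)-\prox_{\tau h}(z)\|\ge\tau\Big(1-\frac{4r}N\Big)\frac{\sqrt{d\nu}}{2r}.
\]
\end{enumerate}
\end{proposition}

Thus, on large grids satisfying the divisibility conditions, the smallest constants attainable by mean-preserving $r$-local proximal operators are
\[
\epsilon_1=\Theta\big(\sqrt{n/r}\big)\qquad\text{and}\qquad\epsilon_2=\Theta\big(n/r^2\big).
\]
The best distance to the exact operator decays like $1/r$, but the best backward error decays only like $1/\sqrt r$. Locality alone does not explain this difference.

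\begin{proposition}\label{p:unstable}
Let $d=1$, $2m\mid N$, $N\ge4m$, and $r=4m$. There is a mean-preserving $r$-local map satisfying \eqref{A} with $\epsilon_1=12\sqrt n/r$.
\end{proposition}

So the hypothesis ``continuous and monotone'' cannot be removed from Proposition~\ref{p:lower}(a).

\section{Consequences for Reconstruction}

We report no experiments, but we note what the bounds give for problem \eqref{eq:f}. Suppose that $g$ is convex with $L$-Lipschitz gradient and that $x^*$ minimizes $f$. Run APGM with step $\gamma\le1/L$ and with $\Pc^{m,w}_{\gamma\lambda}$ in place of the TV proximal operator. By Proposition~\ref{p:prox}, this is exact APGM on $g+\lambda\widehat h$. The usual APGM estimate holds against any comparison point~\cite{FISTA,Yu}. Taking that point to be $x^*$ and using Proposition~\ref{p:main} gives
\[
f(x^k)-f(x^*)\le\frac{2\|x^0-x^*\|^2}{\gamma(k+1)^2}+\frac{2\pi^2\gamma\lambda^2d^2n}{mw}.
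\]
The second term does not accumulate with $k$. With $\Sc_\tau$, the corresponding term is reduced by shrinking $\gamma$, which enlarges the first term. Here it can be reduced at $\gamma=1/L$ by enlarging the patches.

Condition \eqref{A} gives a different kind of guarantee. At a fixed point $\widehat x=\Pc^{m,1}_{\gamma\lambda}(\widehat x-\gamma\nabla g(\widehat x))$ it reads $\delta/\gamma\in\partial f(\widehat x)$, with $\|\delta/\gamma\|\le\lambda\epsilon_1$. For denoising, where $g(x)=\frac12\|x-y\|^2$, this means that $\widehat x$ is the exact TV reconstruction of $y+\delta/\gamma$. The root-mean-square change in the data is $O(\lambda/\sqrt m)$, for every $\gamma$.

\section{Conclusion}

We found the asymptotically exact error constants of the Haar approximation of the TV proximal operator. We then showed that averaging over weighted patches makes both errors arbitrarily small per pixel while retaining an exact proximal operator, and that the resulting rates are optimal in the range $r$. The two optimal rates are attained by different overlaps, and we do not know whether one local proximal operator attains both. The sharp dependence on $d$ and a closed form for the isotropic case also remain open.

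\section{Appendix}

Let $\kappa=1$ for anisotropic TV and $\kappa=d^{-1/2}$ for isotropic TV, so that $\nu=\kappa^2nd$. Any $q$ with entries in $[-\kappa,\kappa]$ lies in $\Bc$, and $\|q\|^2\le\nu$ on $\Bc$. We have $\|D\|\le2\sqrt d$ and $[D\tr q]_i=\sum_j(q_{i-e_j,j}-q_{i,j})$. Let
\[
\Qc(x)=\big\{q\in\Bc:\ q_G=[Dx]_G/\|[Dx]_G\|\text{ whenever }[Dx]_G\ne0\big\},
\]
so that $\partial h(x)=D\tr\Qc(x)$. Writing $x=T(z)$, the equality in \eqref{A} is equivalent to
\begin{equation}\label{eq:A2}
\delta=\tau D\tr q-(z-x)\quad\text{for some }q\in\Qc(x).
\end{equation}
The infimum of $h-\ip s\cdot$ is $0$ for $s\in\partial h(0)$ and $-\infty$ otherwise. Hence \eqref{B} is equivalent to
\begin{equation}\label{eq:B2}
z-x\in\tau\partial h(0)\qquad\text{and}\qquad\tau h(x)-\ip{z-x}{x}\le\tau^2\epsilon_2 .
\end{equation}
In particular, \eqref{B} implies $z-x\perp\one$. Replacing $T$ by $z\mapsto T(\tau z)/\tau$ reduces any of our error bounds to the case $\tau=1$. The upper bounds use Lemma~\ref{l:frame}, which is proved last.

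\subsection*{Proof of Proposition~\ref{p:haar}}

\textbf{Upper bounds.} By \eqref{eq:S}, $x=\Sc_\tau(z)$ satisfies $z-x=\tau D\tr p$ with $p\in\Bc$. For any $q\in\Qc(x)$, the vector $\delta=\tau D\tr(q-p)$ satisfies \eqref{eq:A2} and $\|\delta\|\le4\tau\sqrt{d\nu}$.

For $q\in\Bc$, put $v=(0,2\sqrt d\,q)$. Then $v\in\partial\bar h(0)$, $W\tr v=D\tr q$, and $\|v-WW\tr v\|^2\le\|v\|^2\le4d\nu$. Lemma~\ref{l:frame} gives \eqref{B} with $\epsilon_2=d\nu$.

\textbf{Lower bounds.} The bound on $\epsilon_2$ is Proposition~\ref{p:lower}(b) with $r=1$. For $\epsilon_1$, take $\tau=1$, let $\chi_i=(-1)^{i_1+\dots+i_d}$, and set
\[
z_i=\chi_ib_i,\qquad b_i=2d\kappa-t\,i_1(N-i_1),\qquad0\le i_1<N,
\]
with $t>0$ so small that $b\ge0$. All entries of $Dz/(4d)$ lie in $[-\kappa,\kappa]$, so $x=\Sc_1(z)=z-D\tr Dz/(4d)$. Thus
\[
x_i=-\frac{\chi_i}{4d}\,(b_{i+e_1}-2b_i+b_{i-e_1})=-\frac{t\chi_i}{2d}\qquad\text{for }i_1\ne0 .
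\]
Every $q\in\Qc(x)$ therefore has $q_{i,j}=\kappa\chi_i$ for $1\le i_1\le N-2$. This gives $[D\tr q]_i=-2d\kappa\chi_i$ for $2\le i_1\le N-2$. On these $n(1-3/N)$ pixels, \eqref{eq:A2} forces $\delta_i\to-4d\kappa\chi_i$ as $t\to0$. Since $d^2\kappa^2n=d\nu$, the claim follows. \qed

\subsection*{Proof of Proposition~\ref{p:prox}}

On the product of the spaces $\R^{\Omega_a}$, define
\begin{equation}\label{eq:frame}
Wz=\big(\sqrt{\omega^a}\,z\big)_a,\qquad\bar h(u)=\sum_ah_a\big(u^a/\sqrt{\omega^a}\big).
\end{equation}
Then $W\tr W=I$, $\bar h\circ W=h$, and $\prox_{\tau\bar h}(Wz)=(\sqrt{\omega^a}\,x^a)_a$. Hence $\Pc_\tau(z)=W\tr\prox_{\tau\bar h}(Wz)$, and the first assertion follows from Lemma~\ref{l:frame}.

The optimality condition of \eqref{eq:P} is
\begin{equation}\label{eq:kkt}
\omega^a(z-x^a)=\tau D\tr(\eta^ap^a)\quad\text{for some }p^a\in\Qc(x^a).
\end{equation}
Now consider anisotropic TV and drop the index $a$ from $x$, $p$, $\omega$, $\eta$, $\Omega$, and $\Psi$. For $E\subseteq\Omega$ we have $\ip{\eta p}{D\one_E}\le h_a(\one_E)$. Equality holds if $E$ is an upper level set of $x$ in $\Omega$, because $p=D\one_E$ on the edges of positive weight that leave $E$. Summing \eqref{eq:kkt} over $E$ gives
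\[
\Psi(E)\le\sum_{k\in E}\omega_kx_k,\qquad\text{with equality for upper level sets.}
\]
For $E=\{k\in\Omega:x_k\ge x_i\}$ and any $F\subseteq E\setminus\{i\}$, it follows that
\[
\Psi(E)-\Psi(F)\ge\sum_{k\in E\setminus F}\omega_kx_k\ge x_i\sum_{k\in E\setminus F}\omega_k .
\]
So the right side of \eqref{eq:maxmin} is at least $x_i$. Conversely, given $E\ni i$, put $E'=\{k\in\Omega:x_k>x_i\}$ and $F=E\cap E'$. Cut functions are submodular, so $\Psi$ is supermodular, and
\[
\Psi(E)-\Psi(F)\le\Psi(E\cup E')-\Psi(E')\le\sum_{k\in E\setminus F}\omega_kx_k\le x_i\sum_{k\in E\setminus F}\omega_k .
\]
This proves \eqref{eq:maxmin}. \qed

\subsection*{Proof of Proposition~\ref{p:main}}

The function $\varphi$ vanishes outside $\{0,\dots,m+w-2\}$. Hence $\Omega_a\subseteq ma+\{0,\dots,m+w-1\}^d$, which gives the stated range. Write $x=\Pc^{m,w}_\tau(z)$.

\textbf{Condition \eqref{A}.} Summing \eqref{eq:kkt} over $a$ gives $z-x=\tau D\tr p$, where $p=\sum_a\eta^ap^a\in\Bc$. Call a pixel $i$ \emph{interior} if $i\in ma+\{w,\dots,m-2\}^d$ for some $a$. At most $nd(w+1)/m$ pixels are not interior.

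We have $\eta^a=1$ on $ma+\{w-1,\dots,m-1\}^d$, and therefore $\omega^a=1$ on $ma+\{w,\dots,m-1\}^d$. If $i$ is interior, then $x=x^a$ at $i$ and at every $i+e_j$, and $p=p^a$ on the edges $(i,1),\dots,(i,d)$. On these edges, $p$ already meets the requirement that defines $\Qc(x)$.

We can therefore choose $q\in\Qc(x)$ that differs from $p$ on at most $\nu d(w+1)/m$ groups. On each such group, $\|q_G-p_G\|\le2$. Then $\delta=\tau D\tr(q-p)$ satisfies \eqref{eq:A2}, and
\[
\|\delta\|\le\tau\cdot2\sqrt d\cdot2\sqrt{\nu d(w+1)/m}=\tau\epsilon_1 .
\]

\textbf{Condition \eqref{B}.} We apply Lemma~\ref{l:frame} to the frame \eqref{eq:frame}. Given $q\in\Bc$, put $s=D\tr q$ and $v^a=D\tr(\eta^aq)/\sqrt{\omega^a}$ on $\Omega_a$. The vector $D\tr(\eta^aq)$ is supported in $\Omega_a$, so $W\tr v=s$. Also $v\in\partial\bar h(0)$, because
\[
\ip vu=\sum_a\big\langle\eta^aq,\,D(u^a/\sqrt{\omega^a})\big\rangle\le\bar h(u)\qquad\text{for all }u .
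\]
It remains to bound
\[
\|v-Ws\|^2=\sum_a\sum_{i\in\Omega_a}\frac{(c^a_i)^2}{\omega^a_i},\qquad c^a=D\tr(\eta^aq)-\omega^as .
\]
Fix $a$ and $i$, and write $\alpha=\eta^a(i)$ and $\beta_j=\eta^a(i-e_j)$. Then
\[
[D\tr(\eta^aq)]_i=\alpha s_i+\sum_j(\beta_j-\alpha)q_{i-e_j,j},\qquad
\omega^a_i=\frac1{2d}\sum_j(\alpha+\beta_j)=\alpha+\frac1{2d}\sum_j(\beta_j-\alpha).
\]
Hence $c^a_i=\sum_j(\beta_j-\alpha)\big(q_{i-e_j,j}-s_i/(2d)\big)$. Since $|s_i|\le2d$, we get $|c^a_i|\le2\sum_j|\beta_j-\alpha|$. By the Cauchy--Schwarz inequality,
\[
(c^a_i)^2\le4\sum_j\big(\sqrt{\beta_j}+\sqrt\alpha\big)^2\sum_j\big(\sqrt{\beta_j}-\sqrt\alpha\big)^2\le16\,d\,\omega^a_i\sum_j\big(\sqrt{\beta_j}-\sqrt\alpha\big)^2 .
\]

For $t\in\Z_N$, let $\Phi(t)$ be the unit vector $(\varphi(t-mk))_{k\in\Z_{N/m}}$. If $t\bmod m<w$, the angle between $\Phi(t-1)$ and $\Phi(t)$ is $\pi/(2w)$. Otherwise the two vectors are equal. By the product form \eqref{eq:eta},
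\[
\sum_a\Big(\sqrt{\eta^a(i-e_j)}-\sqrt{\eta^a(i)}\Big)^2=\|\Phi(i_j-1)-\Phi(i_j)\|^2 .
\]
The right side is at most $\pi^2/(4w^2)$, and it is nonzero for only $dnw/m$ pairs $(i,j)$. Therefore
\[
\|v-Ws\|^2\le16d\cdot\frac{dnw}{m}\cdot\frac{\pi^2}{4w^2}=4\epsilon_2 .
\]
Lemma~\ref{l:frame} now gives \eqref{B} and the bounds on $\widehat h$.

\textbf{Distance.} Let $x'=\prox_{\tau h}(z)$. By \eqref{B} and the optimality of $x'$,
\[
\tau h(x')\ge\tau h(x)+\ip{z-x}{x'-x}-\tau^2\epsilon_2,\qquad
\tau h(x)\ge\tau h(x')+\ip{z-x'}{x-x'} .
\]
Adding the two inequalities yields $\|x-x'\|^2\le\tau^2\epsilon_2$. \qed

\subsection*{Proof of Proposition~\ref{p:lower}}

Take $\tau=1$. For either form of TV, one adjacency step changes each coordinate by at most one. It also changes the sum of the coordinates by at most one.

\textbf{Proof of Part (a).} We study the set $C=T^{-1}(0)$. By \eqref{eq:A2}, $z-T(z)$ is bounded. Brouwer's theorem, applied to $z\mapsto x+z-T(z)$, shows that every $x\in\R^n$ is a value of $T$. So $C$ is nonempty and compact. It is also convex: by Minty's lemma, the zero set of a continuous monotone map equals
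\[
\{z:\ip{T(z')}{z'-z}\ge0\text{ for all }z'\}.
\]
Let $V=\operatorname{span}(C-C)$ and $U=V^\perp$. Since $T$ is mean-preserving, $\one\in U$.

\emph{Step 1: $U$ is spanned by vectors of small support.} Let $Z_i$ be the space of vectors that vanish on $K_i$. We claim that
\[
V=\bigcap_i(V+Z_i).
\]
The inclusion $\subseteq$ is clear. Let $v$ belong to the right side, and for each $i$ choose $v^i\in V$ that agrees with $v$ on $K_i$. Let $z^0$ be in the relative interior of $C$. For small $t>0$, all the points $z^0+tv^i$ lie in $C$. By locality, $[T(z^0+tv)]_i=[T(z^0+tv^i)]_i=0$ for every $i$. Hence $z^0+tv\in C$ and $v\in V$, which proves the claim.

Taking orthogonal complements gives $U=\sum_i(U\cap Z_i^\perp)$. In particular $\one=\sum_iu^i$, where $u^i\in U$ is supported in $K_i$.

\emph{Step 2: some $u\in U$ has many nonzero differences.} Let $J$ be the set of edges on which $Du\ne0$ for at least one $u\in U$. Suppose that $2r+1$ consecutive edges of an axis-parallel line all lie outside $J$. Then every $u^i$ is constant on their $2r+2$ endpoints, which are distinct because $N\ge2r+2$. The $u^i$ sum to $\one$, so one of these constants is nonzero. This is impossible, since $K_i$ contains at most $2r+1$ pixels of the line. Consequently
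\begin{equation}\label{eq:J}
|J|\ge\frac{dn}{2r+1}.
\end{equation}
A real vector space is not a finite union of proper subspaces. We may therefore fix one $u\in U$ with $Du\ne0$ on every edge of $J$.

\emph{Step 3: exposed points of $C$ are close to gradients of $h$.} Call $y\in\R^n$ \emph{regular} if $[Dy]_G\ne0$ for all $G$ and $\ip y\cdot$ has a unique maximizer $c(y)$ on $C$. Almost every $y$ is regular, because the support function of $C$ is differentiable almost everywhere. For regular $y$, the set $\Qc(y)$ is a single point $q(y)$. We claim that
\begin{equation}\label{eq:exposed}
\|c(y)-D\tr q(y)\|\le\epsilon_1 .
\end{equation}
For $t>0$, choose $z_t$ with $T(z_t)=ty$. Since $\Qc(ty)=\{q(y)\}$, \eqref{eq:A2} gives $\|z_t-ty-D\tr q(y)\|\le\epsilon_1$. Let $\bar z$ be a cluster point of $z_t$ as $t\downarrow0$. By continuity, $\bar z\in C$. By monotonicity, $\ip{ty}{z_t-c}\ge0$ for all $c\in C$, so $\bar z$ maximizes $\ip y\cdot$ on $C$. Thus $\bar z=c(y)$, and \eqref{eq:exposed} follows.

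\emph{Step 4: adding $u$ moves the gradient but not the exposed point.} Let $y$ be regular. The function $\ip u\cdot$ is constant on $C$. So for all large $|t|$, the vector $y+tu$ is regular and $c(y+tu)=c(y)$. By \eqref{eq:exposed},
\[
\big\|D\tr\big(q(y)-q(y+tu)\big)\big\|\le2\epsilon_1 .
\]
Let $J'\supseteq J$ be the union of the groups on which $[Du]_G\ne0$. Outside $J'$ we have $q(y+tu)=q(y)$. On a group in $J'$, the vector $q(y+tu)_G$ tends to $\pm[Du]_G/\|[Du]_G\|$ as $t\to\pm\infty$. Averaging the two limits gives
\[
\big\|D\tr\big(\one_{J'}\,q(y)\big)\big\|\le2\epsilon_1 .
\]
Now let $y$ tend to the checkerboard $\chi_i=(-1)^{i_1+\dots+i_d}$ through regular vectors. Then $q(y)_{i,j}\to-\kappa\chi_i$. Entry $i$ of the vector above tends to $\kappa\chi_i\deg(i)$, where $\deg(i)$ is the number of edges of $J'$ at $i$. By \eqref{eq:J},
\[
4\epsilon_1^2\ge\kappa^2\sum_i\deg(i)^2\ge\kappa^2\sum_i\deg(i)=2\kappa^2|J'|\ge\frac{2\nu}{2r+1}.
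\]
This proves Part (a).

\textbf{Test signals for Parts (b) and (c).} Put $P=N/(2r)$, an even integer. Both bounds are trivial if $P=2$, so assume $P\ge4$. Let $\xi(i)=(i_1+\dots+i_d)\bmod N$. For $k\in\Z_P$, \emph{slab} $k$ consists of the $n/P$ pixels with $2rk\le\xi(i)<2r(k+1)$. For a pixel $i$ of slab $k$, put $k'=k-1$ if $\xi(i)<2rk+r$, and $k'=k+1$ otherwise. Then $K_i$ meets only the slabs $k$ and $k'$.

A \emph{profile} is a map $\ell:\Z_P\to\Z$ with $|\ell_{k+1}-\ell_k|=1$ for all $k$. Fix a height $H>0$ and put $\beta=d\kappa/r$, so that $\beta^2n=d\nu/r^2$. For $i$ in slab $k$, define
\[
z^\ell_i=H\ell_k,\qquad\sigma^\ell_i=\ell_k-\ell_{k'}\in\{\pm1\},\qquad s^\ell_i=\tfrac\beta2\,(2\ell_k-\ell_{k-1}-\ell_{k+1}).
\]
Let $\rho:\Z_N\to[-1,1]$ interpolate linearly between the values $\rho(2rk-1)=\ell_k-\ell_{k-1}$. The vector $q_{i,j}=\kappa\rho(\xi(i))$ lies in $\Qc(z^\ell)$ and satisfies $D\tr q=s^\ell$. Thus $s^\ell\in\partial h(z^\ell)$. If $H>2\beta$, the signal $z^\ell-s^\ell$ is constant on slabs and its jumps have the same signs as those of $z^\ell$. In that case $q\in\Qc(z^\ell-s^\ell)$, and so
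\begin{equation}\label{eq:exact}
\prox_h(z^\ell)=z^\ell-s^\ell .
\end{equation}

Write $R^\ell=z^\ell-T(z^\ell)$ and $\Lambda(\ell)=\ip{R^\ell}{\sigma^\ell}$. By locality, $\Lambda(\ell)=\sum_k\Lambda_k(\ell_k,\ell_{k+1})$ for some functions $\Lambda_k$. We compare two families of $P$ profiles each.
\begin{itemize}
\item \emph{Tents:} $\ell_k$ is the distance in $\Z_P$ from $k$ to $k_0$, where $k_0\in\Z_P$. Here $s^\ell=\beta\sigma^\ell$ on the highest and lowest slabs, and $s^\ell=0$ elsewhere.
\item \emph{Square waves:} $\ell_k=b+((k+k_0)\bmod2)$, where $0\le b<P/2$ and $k_0\in\{0,1\}$. Here $s^\ell=\beta\sigma^\ell$ everywhere, and $z^\ell-\frac H2\sigma^\ell$ is constant.
\end{itemize}
Fix $k$. In either family, the pair $(\ell_k,\ell_{k+1})$ takes each of the values $(b,b+1)$ and $(b+1,b)$, $0\le b<P/2$, exactly once. Hence \emph{$\Lambda$ has the same average over the two families}.

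\textbf{Proof of Part (b).} We omit the superscript $\ell$. Since $h(T(z))\ge\ip s{T(z)}$, \eqref{eq:B2} gives
\begin{equation}\label{eq:gap}
\epsilon_2\ge\ip{s-R}{z-R}=\ip{s-R}{z}+\|R\|^2-\ip sR .
\end{equation}
For a square wave, $\ip{s-R}z=\frac H2(\beta n-\Lambda)$, because $s$ and $R$ are orthogonal to $\one$. Also $\|R\|^2-\ip sR\ge-\|s\|^2/4=-\beta^2n/4$. So every square wave satisfies
\[
\Lambda\ge\beta n-c_0/H,\qquad c_0=2\epsilon_2+\beta^2n/2 .
\]
Some tent must then satisfy the same inequality. For this tent, $\|R\|\ge\beta\sqrt n-c_0/(H\sqrt n)$ and $\|s\|=\beta\sqrt{2n/P}$. Moreover $\ip{s-R}z=h(z)-\ip Rz\ge0$, because $R\in\partial h(0)$. Hence \eqref{eq:gap} gives $\epsilon_2\ge\|R\|(\|R\|-\|s\|)$. Letting $H\to\infty$ yields $\epsilon_2\ge\beta^2n(1-\sqrt{2/P})$, which is Part (b).

\textbf{Proof of Part (c).} Let $\epsilon_0$ be the supremum in Part (c), and take $H>2\beta$. By \eqref{eq:exact}, $|\Lambda(\ell)-\ip{s^\ell}{\sigma^\ell}|\le\epsilon_0\sqrt n$. The inner product equals $\beta n$ for square waves and $2\beta n/P$ for tents. Equality of the two averages gives $2\epsilon_0\sqrt n\ge\beta n(1-2/P)$, which is Part (c). \qed

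\subsection*{Proof of Proposition~\ref{p:unstable}}

Take $\tau=1$ and divide $\Z_N$ into blocks of $2m$ pixels. Let $\psi_b$ equal $1$ on the first half of block $b$, $-1$ on its second half, and $0$ elsewhere. Let $\sigma_b=1$ if $\ip z{\psi_b}\ge0$, and $\sigma_b=-1$ otherwise. Define
\[
y=z+\frac3m\sum_b\sigma_b\psi_b,\qquad T(z)=\prox_h(y).
\]
This map is mean-preserving and satisfies \eqref{A} with $\epsilon_1=3\sqrt n/m$. On each block, $y$ depends only on the values of $z$ in that block, and $|\ip y{\psi_b}|\ge6$. It remains to prove locality.

For $p,p'\in[-1,1]$, restrict $y$ to block $b$, subtract $p$ from the first entry, and add $p'$ to the last. Let $X_b(p,p')$ be the image of this vector under the proximal operator of the TV of the block, regarded as a path. Then $y-X_b=D\tr q$ on the block, where $|q|\le1$ and $q$ equals $p$ and $p'$ on the two boundary edges. If $X_b$ were constant, we would have $|\ip y{\psi_b}|=|\ip q{D\psi_b}|\le4$. So $X_b$ is never constant.

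Let $k<2m$ be the length of the initial constant run of $X_b$. On the edge that ends this run, $q=\pm1$. Summing over the run shows that the first entry of $X_b$ is $(y_1+\dots+y_k-p\pm1)/k$, with pixels numbered within the block. For fixed $p$, this entry takes finitely many values and is continuous in $p'$. Hence it does not depend on $p'$. By symmetry, the last entry does not depend on $p$.

The optimality conditions say that $x=\prox_h(y)$ if and only if there are numbers $p_b\in[-1,1]$ such that $x=X_b(p_b,p_{b+1})$ on each block $b$ and
\[
p_b\in\partial|\cdot|\big(\text{first entry of }X_b-\text{last entry of }X_{b-1}\big).
\]
By the previous paragraph, this inclusion involves only $p_b$ and the values of $y$ on blocks $b-1$ and $b$. So each $p_b$ can be chosen separately, as a function of those two blocks. The output on block $b$ then depends only on blocks $b-1$, $b$, and $b+1$, and $T$ is $4m$-local. \qed

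\bigskip
The first assertion of the following lemma is known~\cite{PPNN,Comb,CC}. The second bounds the error by the component of a subgradient orthogonal to the range of $W$, in place of its full norm.

\begin{lemma}\label{l:frame}
Let $W\tr W=I$, let $\bar h$ be a seminorm with $\bar h\circ W=h$, and let $T(z)=W\tr\prox_{\tau\bar h}(Wz)$. Then $T=\prox_{\tau\widehat h}$ for the finite convex function
\[
\widehat h(x)=\min_{b:\,W\tr b=0}\Big\{\bar h(Wx+b)+\frac{\|b\|^2}{2\tau}\Big\}.
\]
Suppose that for every $s\in\partial h(0)$ there is $v\in\partial\bar h(0)$ with $W\tr v=s$ and $\|v-Ws\|^2\le4\epsilon_2$. Then $T$ satisfies \eqref{B}, and $h-2\tau\epsilon_2\le\widehat h\le h$.
\end{lemma}

\begin{proof}
Every $u$ can be written uniquely as $Wx+b$ with $W\tr b=0$. Then $x=W\tr u$ and $\|u-Wz\|^2=\|x-z\|^2+\|b\|^2$. Minimizing first over $b$ in the definition of $\prox_{\tau\bar h}(Wz)$ proves that $T=\prox_{\tau\widehat h}$. The function $\widehat h$ is convex as a partial minimum of a convex function. Taking $b=0$ gives $0\le\widehat h\le h$.

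Given $x$, choose $s\in\partial h(x)\subseteq\partial h(0)$ and a corresponding $v$. For every $b$ with $W\tr b=0$,
\begin{equation}\label{eq:lift}
\bar h(Wx+b)\ge\ip v{Wx+b}=h(x)+\ip{v-Ws}{b}\ge h(x)-2\sqrt{\epsilon_2}\,\|b\| .
\end{equation}
Adding $\|b\|^2/(2\tau)$ and minimizing over $b$ gives $\widehat h(x)\ge h(x)-2\tau\epsilon_2$.

Now let $u=\prox_{\tau\bar h}(Wz)=Wx+b$, so that $x=T(z)$. We have $Wz-u\in\tau\partial\bar h(u)\subseteq\tau\partial\bar h(0)$. Hence $z-x=W\tr(Wz-u)\in\tau\partial h(0)$. By homogeneity of $\bar h$,
\[
\tau\bar h(u)=\ip{Wz-u}{u}=\ip{z-x}{x}-\|b\|^2 .
\]
Combining this identity with \eqref{eq:lift} gives
\[
\tau h(x)-\ip{z-x}x\le2\tau\sqrt{\epsilon_2}\,\|b\|-\|b\|^2\le\tau^2\epsilon_2 ,
\]
which establishes \eqref{eq:B2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ROF} L. I. Rudin, S. Osher, and E. Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol. 60, 1992.

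\bibitem{FISTA} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, 2009.

\bibitem{K17} U. S. Kamilov, ``A parallel proximal algorithm for anisotropic total variation minimization,'' \emph{IEEE Trans. Image Process.}, vol. 26, 2017.

\bibitem{K16} U. S. Kamilov, ``Minimizing isotropic total variation without subiterations,'' in \emph{Proc. iTWIST}, 2016.

\bibitem{Rock} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, 1976.

\bibitem{SV} S. Salzo and S. Villa, ``Inexact and accelerated proximal point algorithms,'' \emph{J. Convex Anal.}, vol. 19, 2012.

\bibitem{CSWK} E. P. Chandler, S. Shoushtari, B. Wohlberg, and U. S. Kamilov, ``Closed-form approximation of the total variation proximal operator,'' arXiv:2412.07718, 2024.

\bibitem{Yu} Y. Yu, ``Better approximation and faster algorithm using the proximal average,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.

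\bibitem{PPNN} M. Hasannasab, J. Hertrich, S. Neumayer, G. Plonka, S. Setzer, and G. Steidl, ``Parseval proximal neural networks,'' arXiv:1912.10480, 2019.

\bibitem{Comb} P. L. Combettes, ``Resolvent and proximal compositions,'' arXiv:2209.06200, 2022.

\bibitem{CC} P. L. Combettes and D. J. Cornejo, ``Variational analysis of proximal compositions and integral proximal mixtures,'' arXiv:2408.07235, 2024.

\bibitem{BT14} A. Beck and M. Teboulle, ``A fast dual proximal gradient algorithm for convex minimization and applications,'' \emph{Oper. Res. Lett.}, vol. 42, 2014.

\bibitem{Kow} M. Kowalski, B. Mal\'ezieux, T. Moreau, and A. Repetti, ``Analysis and synthesis denoisers for forward-backward plug-and-play algorithms,'' arXiv:2411.13276, 2024.

\bibitem{LM} C. Louchet and L. Moisan, ``Total variation as a local filter,'' \emph{SIAM J. Imaging Sci.}, vol. 4, 2011.

\bibitem{CP} A. Chambolle and T. Pock, ``A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions,'' \emph{SMAI J. Comput. Math.}, vol. 1, 2015.

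\bibitem{CTWY} H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang, ``Convergence rate of overlapping domain decomposition methods for the Rudin--Osher--Fatemi model based on a dual formulation,'' \emph{SIAM J. Imaging Sci.}, vol. 8, 2015.

\bibitem{Hoch} D. S. Hochbaum, ``An efficient algorithm for image segmentation, Markov random fields and related problems,'' \emph{J. ACM}, vol. 48, 2001.

\bibitem{CD} A. Chambolle and J. Darbon, ``On total variation minimization and surface evolution using parametric maximum flows,'' \emph{Int. J. Comput. Vis.}, vol. 84, 2009.

\bibitem{CG} S. Chatterjee and D. Ghoshal, ``Pointwise minmax representations for total variation denoising on graphs,'' arXiv:2611.25287, 2026.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, \emph{Schr\"odinger Operators}, Springer, 1987.

\bibitem{Lin} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol. 21, 1992.

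\end{thebibliography}

\end{document}
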